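\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Sharp Exponents for the Energy of Optimal Controls in Uniformly
Convex Stochastic LQ Problems with a Recursive Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study a finite horizon stochastic linear quadratic
(LQ) problem with Brownian noise and bounded coefficients, whose cost is given
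by a linear backward stochastic differential equation. The cost is assumed to be
uniformly convex, with constant $\delta$, in its natural weighted norm. For
nonnegative weights we show that an optimal control exists, even if the
coefficients are random, and we determine how large its energy
$\E\int_0^T|\bar u|^2ds$ can be. Fix the dimensions, the horizon and a bound on
the coefficients, and consider homogeneous problems with nonnegative weights and
unit initial state. For the classical cost the largest energy has order
$\delta^{-1}$. For the recursive cost, its logarithm has exact order
$\delta^{-1/6}$ if the coefficients are deterministic, and $\delta^{-1/2}$ if
they may be random. Both lower bounds come from explicit scalar problems.

\medskip
\noindent{\bf Keywords.} Linear quadratic control, recursive cost, uniform
convexity, Riccati equation, a priori estimate, lower bound.

\medskip
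\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 60H10.

\section{Introduction}

Fix $T>0$. Let $W$ be a one-dimensional standard Brownian motion on a complete
probability space $(\Omega,\mathcal F,\Pp)$, with augmented natural filtration
$\mathbb F=\{\mathcal F_s\}_{s\ge0}$. For $p\ge1$, let $\U^p$ be the space of
progressively measurable $\R^m$-valued processes $u$ with
$\E(\int_0^T|u|^2ds)^{p/2}<\infty$. The state equation is
\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\quad s\in[0,T],\qquad X(0)=x\in\R^n .
\end{equation}
The terminal and running costs are
\[
\xi=\la GX(T),X(T)\ra+2\la g,X(T)\ra,\qquad
f=\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra+2\la q,X\ra+2\la r,u\ra .
\]
They are aggregated by the backward stochastic differential equation (BSDE)
\[
d\mathcal Y=-(E\mathcal Y+F\mathcal Z+f)\,ds+\mathcal Z\,dW,\qquad
\mathcal Y(T)=\xi,
\]
with scalar coefficients $E$ and $F$. Following Li--Yong \cite{LY}, we take as
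the recursive cost the initial value of its generalized solution:
\begin{equation}\label{cost}
J(x;u)=\E\Big[\Phi(T)\xi+\int_0^T\Phi(s)f(s)\,ds\Big],\qquad
\Phi(s)=\exp\Big(\int_0^s\big(E-\tfrac12F^2\big)d\tau+\int_0^sF\,dW\Big).
\end{equation}
A problem is {\it homogeneous} if $b,\sigma,q,r,g$ vanish, and $J^0$ denotes the
cost obtained by deleting these terms. Matrices carry the operator norm. We use
three hypotheses.

\medskip
{\bf (H1)} The processes $A,B,C,D,E,F,Q,S,R,b,\sigma,q,r$ are progressively
measurable, $G$ and $g$ are $\mathcal F_T$-measurable, and $Q,R,G$ are
symmetric. The coefficients $A,B,C,D,E,Q,S,R,G$ are bounded by a constant
$L\ge1$, and $|F|\le\kappa\le L$. Moreover,
\[
\nu:=\operatorname*{ess\,sup}\Big[|g|+\int_0^T|b|\,ds+
\Big(\int_0^T\big(|\sigma|^2+|q|^2+|r|^2\big)ds\Big)^{1/2}\Big]<\infty .
\]

{\bf (H2)} The weights are nonnegative: $G\ge0$ and
$\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}\ge0$.

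\medskip
{\bf (H3)} For some $\delta\in(0,1]$ and every bounded control $u$,
\[
J^0(0;u)\ge\delta\,\E\int_0^T\Phi(s)|u(s)|^2ds .
\]

Hypothesis (H3) is the uniform convexity condition. It holds, for instance, if
$S=0$, $Q\ge0$, $G\ge0$ and $R\ge\delta I$. Remark \ref{weight} explains why the
factor $\Phi$ has to appear in it. Under (H1)--(H2), $J(x;u)$ is defined in
$(-\infty,\infty]$ for all $u\in\U^2$. Put
$\mathscr D(x)=\{u\in\U^2: J(x;u)<\infty\}$.

\medskip
{\bf Problem (LQR).} Given $x\in\R^n$, minimize $J(x;\cdot)$ over $\mathscr D(x)$.

\medskip
The problem is {\it open-loop solvable} if a minimizer exists for each $x$. It is
{\it closed-loop solvable} if there are a bounded deterministic $\Theta$ and a
process $\bar v\in\U^2$ such that the feedback $u=\Theta X+\bar v$ produces a
minimizer for each $x$. Other initial times are covered by a shift.

Recursive criteria go back to Duffie--Epstein \cite{DE} and, in control theory,
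to Peng \cite{Peng}. Yong \cite{Yong} considered LQ problems under generalized
expectations, with controls in $\U^p$ for $p>2$. Li--Yong \cite{LY} formulated
Problem (LQR) in $\U^2$ for deterministic coefficients, and studied its
solvability through a forward-backward system and a Riccati equation; see
\cite{LY2} for the infinite horizon. They stressed that the problem can be
transformed into a classical one, whose minimizer might nevertheless lie outside
$\mathscr D(x)$. They left open whether uniform convexity implies solvability.
For the classical cost that implication is known, together with a feedback
representation: see Sun--Li--Yong \cite{SLY} for deterministic coefficients and
Sun--Xiong--Yong \cite{SXY} for random ones.

The closest later work is by Ma--Liu--Meng \cite{MLM}. They allow jumps,
indefinite weights and random coefficients, with $F$ deterministic, and assume
weighted uniform convexity. They show that the recursive value is attained
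exactly when the minimizer $\bar u$ of the transformed problem has finite
{\it energy}
\[
\mathcal E(\bar u)=\E\int_0^T|\bar u(s)|^2ds ,
\]
and that a bounded feedback gain is sufficient for this.

The passage from the classical to the recursive problem thus depends on an
estimate of $\mathcal E(\bar u)$, and we ask how good such an estimate can be.
Consider homogeneous problems satisfying (H1)--(H3), with $|x|\le1$. If $F=0$,
comparison with the zero control gives $\mathcal E(\bar u)\le K/\delta$. If
$F\ne0$ and the coefficients are deterministic, the optimal gain is
$O(\delta^{-1})$, and Gronwall's inequality gives only $\exp(K\delta^{-2})$.
Here and below, $K$ and $c$ are positive constants that depend only on $n,m,L,T$,
and whose values may change.

Fix $n,m\ge1$ and $T>0$, and take $L=1$. For $\delta\in(0,1]$ and
$\kappa\in[0,1]$, let $\mathcal C_{\rm ran}(\delta,\kappa)$ be the supremum of
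$\mathcal E(\bar u)$ over all homogeneous problems satisfying (H1)--(H3) and all
$|x|\le1$. Let $\mathcal C_{\rm det}(\delta,\kappa)$ be the same supremum over
problems with deterministic coefficients. Our results are the following.

\medskip
$\bullet$ For deterministic coefficients (Theorem \ref{main-det}),
\begin{equation}\label{det}
c\max\big\{\delta^{-1},\exp(c\kappa^{4/3}\delta^{-1/6})\big\}
\le\mathcal C_{\rm det}(\delta,\kappa)\le
K\delta^{-1}\exp(K\kappa^{4/3}\delta^{-1/6}).
\end{equation}
So for any fixed $\kappa>0$, no estimate polynomial in $1/\delta$ is possible.
The exponential lower bound occurs for scalar problems with constant
coefficients. It also occurs in dimension two with $S=0$ and $R=\delta$.

\medskip
$\bullet$ For random coefficients the exponent changes (Theorem \ref{main-ran}):
\begin{equation}\label{ran}
c\max\big\{\delta^{-1},\exp(c\kappa^2\delta^{-1/2})\big\}
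\le\mathcal C_{\rm ran}(\delta,\kappa)\le
K\delta^{-2}\exp(K\kappa^2\delta^{-1/2}).
\end{equation}
The lower bound occurs for scalar problems in which only $R$ and $G$ are random.

\medskip
$\bullet$ Under (H1) and (H3) alone, the transformed minimizer has finite energy
(Theorem \ref{solvable}). Hence, without jumps, the attainment condition of
\cite{MLM} holds at every deterministic initial state, and $F$ may even be
random. Under (H1)--(H3), Problem (LQR) is open-loop solvable, and it is
closed-loop solvable if the data are deterministic. This answers the question of
\cite{LY}, with uniform convexity understood as (H3).

\medskip
Section 2 recalls the transformation to a classical problem. Section 3 proves
solvability and the upper bound in \eqref{ran}. Section 4 treats deterministic
coefficients, and Section 5 constructs the example with random coefficients.
Section 6 contains closing remarks.

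\section{A Change of Measure and the Classical Problem}

Multiply $Q,S,R,q,r$ by $\exp\int_0^sE\,d\tau$, multiply $G,g$ by
$\exp\int_0^TE\,d\tau$, and replace $E$ by $0$. This leaves $J$ unchanged,
preserves (H2), and keeps deterministic data deterministic. It changes
$L,\nu,\delta$ by a factor of at most $e^{LT}$. {\it We therefore assume $E=0$
from now on.}

Let $d\wt\Pp=\Phi(T)d\Pp$, with expectation $\wt\E$. By Girsanov's theorem,
$\wt W=W-\int_0^\cdot F\,ds$ is an $(\mathbb F,\wt\Pp)$-Brownian motion on
$[0,T]$. With $\wt A=A+FC$ and $\wt B=B+FD$, we have
\[
dX=(\wt AX+\wt Bu+b+F\sigma)\,ds+(CX+Du+\sigma)\,d\wt W,\qquad
J(x;u)=\wt\E\Big[\xi+\int_0^Tf\,ds\Big].
\]
Let $\wt\U^p$ be the space of controls with
\[
\|u\|_p:=\Big[\wt\E\Big(\int_0^T|u|^2ds\Big)^{p/2}\Big]^{1/p}<\infty,
\]
and write $(u,v)=\wt\E\int_0^T\la u,v\ra ds$. The {\it transformed problem} is to
minimize $J(x;\cdot)$ over $\wt\U^2$.

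The processes $\Phi$ and $\Phi^{-1}$ are the stochastic exponentials of
$\int F\,dW$ and $-\int F\,d\wt W$. Hence, for $k\ge1$,
\begin{equation}\label{moments}
\big(\E\,\Phi(T)^k\big)^{1/k}\le e^{k\kappa^2T/2},\qquad
\big(\wt\E\,\Phi(T)^{-k}\big)^{1/k}\le e^{k\kappa^2T/2}.
\end{equation}
H\"older's inequality then gives
\begin{equation}\label{inclusions}
\wt\U^p\subseteq\U^{p_1},\qquad \U^p\subseteq\wt\U^{p_1},\qquad 1\le p_1<p .
\end{equation}

Split the state as $X=X_\circ+X^u$. Here $X_\circ$ solves \eqref{state} with zero
control, and $X^u$ solves the homogeneous equation with zero initial state. Then
\begin{equation}\label{quadratic}
J(x;u)=\mathfrak a(u,u)+2\mathfrak l(u)+J(x;0),
\end{equation}
where
\begin{align*}
\mathfrak a(u,v)&=\wt\E\Big[\la GX^u(T),X^v(T)\ra+\int_0^T
\Big\la\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}\begin{pmatrix}X^u\\ u\end{pmatrix},
\begin{pmatrix}X^v\\ v\end{pmatrix}\Big\ra ds\Big],\\
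\mathfrak l(v)&=\wt\E\Big[\la GX_\circ(T)+g,X^v(T)\ra+\int_0^T
\big(\la QX_\circ+q,X^v\ra+\la SX_\circ+r,v\ra\big)ds\Big].
\end{align*}
For $4/3\le p\le4$, the usual estimates for linear SDEs bound the
$L^p(\wt\Pp)$ norms of $\sup_s|X^u|$ and $\sup_s|X_\circ|$ by $K\|u\|_p$ and
$K(|x|+\nu)$, respectively. With $p'=p/(p-1)$, it follows that
\begin{equation}\label{forms}
|\mathfrak a(u,v)|\le K\|u\|_p\|v\|_{p'},\qquad
|\mathfrak l(v)|\le K(|x|+\nu)\|v\|_{4/3}.
\end{equation}
Thus on $\wt\U^2$ we can write $\mathfrak a(u,v)=(\M u,v)$ and
$\mathfrak l(v)=(w_x,v)$, with $\M$ bounded and self-adjoint. Bounded controls
are dense, so (H3) means that $\M\ge\delta I$. In this case the transformed
problem has the unique minimizer
\begin{equation}\label{ubar}
\bar u=-\M^{-1}w_x .
\end{equation}

\begin{remark}\label{weight}
Suppose that $F$ is deterministic and not a.e.\ zero. Choose $t<T$ with
$\int_0^tF^2ds>0$. For every $\varepsilon>0$, the event
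$\{\Phi(t)<\varepsilon\}$ has positive probability. For a unit vector $u_0$, the
control $u=\mathbf 1_{\{\Phi(t)<\varepsilon\}}\mathbf 1_{[t,T]}u_0$ satisfies
$J^0(0;u)\le K\|u\|_2^2\le K\varepsilon\,\mathcal E(u)$. So no such problem
satisfies (H3) with the factor $\Phi$ removed.
\end{remark}

If the data are deterministic, then $\wt W$ generates $\mathbb F$ on $[0,T]$,
and the classical theory applies to the transformed problem. Let $J^0(t,y;u)$ be
its homogeneous cost on $[t,T]$ with $X(t)=y$. For a symmetric matrix $P$, put
\[
\mathbf R=R+D^\top PD,\qquad
\Theta=-\mathbf R^{-1}(\wt B^\top P+D^\top PC+S).
\]
The next result is from \cite[Section 4]{SLY}. It does not require (H2).

\begin{lemma}\label{SLY}
Let {\rm(H1)} and {\rm(H3)} hold with deterministic data. Then the Riccati
equation
\begin{equation}\label{Riccati}
\dot P+P\wt A+\wt A^\top P+C^\top PC+Q=\Theta^\top\mathbf R\Theta,\qquad P(T)=G,
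\end{equation}
has a solution on $[0,T]$ for which $\mathbf R$ is uniformly positive definite,
and $\la P(t)y,y\ra=\inf_uJ^0(t,y;u)$. The minimizer \eqref{ubar} has the form
$\bar u=\Theta X+\bar v$. Here $\bar v\in L^2(0,T;\R^m)$ does not depend on $x$,
and $\bar v=0$ in the homogeneous case.
\end{lemma}

For a solution $P$ of \eqref{Riccati} and a state-control pair of the homogeneous
problem, set $\gamma=CX+Du$. It\^o's formula gives
\begin{align}
d\la PX,X\ra&=\big[-f+\la\mathbf R(u-\Theta X),u-\Theta X\ra\big]ds
+2\la PX,\gamma\ra d\wt W,\label{squares}\\
d(PX)&=-\big[\wt A^\top PX+C^\top P\gamma+QX+S^\top u
+\Theta^\top\mathbf R(u-\Theta X)\big]ds+P\gamma\,d\wt W.\label{adjoint}
\end{align}
In both we used $P\wt B=-\Theta^\top\mathbf R-C^\top PD-S^\top$. By
\eqref{squares}, any solution of \eqref{Riccati} with $\mathbf R$ uniformly
positive definite yields the minimizer $u=\Theta X$ of the homogeneous
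transformed problem.

\section{Uniform Convexity and Solvability}

In view of \eqref{inclusions}, we look for an exponent $p>2$ with
$\bar u\in\wt\U^p$. Such a gain of integrability is analogous to Meyers' theorem
for elliptic equations \cite{Meyers}; see \cite{BV} for a result of this type for
stochastic evolution equations. We need the size of the gain. We obtain it by
expanding $\M^{-1}$ in Chebyshev polynomials, an idea that Demko--Moss--Smith
\cite{DMS} used for inverses of band matrices.

\begin{lemma}\label{dual}
If $w\in\wt\U^2$ and $|(w,v)|\le N\|v\|_{4/3}$ for all $v\in\wt\U^2$, then
$\|w\|_4\le2N$.
\end{lemma}

\begin{proof}
Let $\Lambda(s)=\int_0^s|w|^2d\tau$ and
$v=\Lambda w\mathbf 1_{\{\Lambda\le j\}}$. Then
\[
(w,v)=\tfrac12\wt\E(\Lambda(T)\wedge j)^2,\qquad
\int_0^T|v|^2ds=\tfrac13(\Lambda(T)\wedge j)^3 .
\]
So $\|v\|_{4/3}\le[\wt\E(\Lambda(T)\wedge j)^2]^{3/4}$, and the hypothesis gives
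$[\wt\E(\Lambda(T)\wedge j)^2]^{1/4}\le2N$. Let $j\to\infty$.
\end{proof}

By this lemma and \eqref{forms}, $\|w_x\|_4\le K(|x|+\nu)$. Also, there is a
constant $K_0\ge2$, depending only on $n,m,L,T$, that bounds the norm of $\M$ on
both $\wt\U^2$ and $\wt\U^4$. Set
\begin{equation}\label{p}
\varepsilon=\sqrt{\delta/K_0},\qquad \vartheta=\varepsilon/3,\qquad
p_\delta=\frac4{2-\vartheta}\in[2+c\sqrt\delta,\,4].
\end{equation}

\begin{lemma}\label{Cheb}
Under {\rm(H1)} and {\rm(H3)},
$\|\M^{-1}w\|_{p_\delta}\le3\delta^{-1}\|w\|_4$ for all $w\in\wt\U^4$.
\end{lemma}

\begin{proof}
Put
\[
\mathcal S=\frac{(K_0+\delta)I-2\M}{K_0-\delta},\qquad
\rho=\frac{1-\varepsilon}{1+\varepsilon}\le e^{-2\varepsilon}.
\]
On $\wt\U^2$, the operator $\mathcal S$ is self-adjoint with spectrum in
$[-1,1]$. On $\wt\U^4$, its norm is at most $7$. The Chebyshev polynomials
$\mathsf T_j(\cos t)=\cos jt$ satisfy, uniformly for $y\in[-1,1]$,
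\[
\frac{1-\rho^2}{1-2\rho y+\rho^2}=1+2\sum_{j\ge1}\rho^j\mathsf T_j(y).
\]
Since $1-\rho^2=4\varepsilon(1+\varepsilon)^{-2}$ and
$(1+\rho^2)I-2\rho\mathcal S=4K_0^{-1}(1+\varepsilon)^{-2}\M$, we obtain
\begin{equation}\label{series}
\M^{-1}w=\frac1{K_0\varepsilon}\Big(w+2\sum_{j\ge1}\rho^j\mathsf T_j(\mathcal S)w\Big)
\qquad\text{in }\wt\U^2 .
\end{equation}
The spectral theorem gives $\|\mathsf T_j(\mathcal S)w\|_2\le\|w\|_2\le\|w\|_4$.
The recurrence $\mathsf T_{j+1}=2y\mathsf T_j-\mathsf T_{j-1}$ gives
$\|\mathsf T_j(\mathcal S)w\|_4\le15^j\|w\|_4\le e^{3j}\|w\|_4$. Because
$1/p_\delta=(1-\vartheta)/2+\vartheta/4$, H\"older's inequality yields
\[
\|\mathsf T_j(\mathcal S)w\|_{p_\delta}\le e^{\varepsilon j}\|w\|_4 .
\]
So \eqref{series} converges in $\wt\U^{p_\delta}$, and its norm there is at most
$(K_0\varepsilon)^{-1}(1+2/\varepsilon)\|w\|_4\le3\delta^{-1}\|w\|_4$.
\end{proof}

\begin{theorem}\label{solvable}
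Let {\rm(H1)} and {\rm(H3)} hold, and let $\bar u$ be the minimizer of the
transformed problem.

{\rm(i)} We have $\bar u\in\wt\U^{p_\delta}\subseteq\U^2$, and
\begin{equation}\label{general}
\mathcal E(\bar u)\le K\delta^{-2}\exp(K\kappa^2\delta^{-1/2})\,(|x|+\nu)^2 .
\end{equation}

{\rm(ii)} If {\rm(H2)} also holds, then $\mathscr D(x)=\U^2\cap\wt\U^2$, and
$\bar u$ is the unique optimal control of Problem {\rm(LQR)}.

{\rm(iii)} If {\rm(H2)} holds and the data are deterministic, then Problem
{\rm(LQR)} is closed-loop solvable.
\end{theorem}

\begin{proof}
(i) By \eqref{ubar} and Lemma \ref{Cheb},
$\|\bar u\|_{p_\delta}\le K\delta^{-1}(|x|+\nu)$. The exponent conjugate to
$p_\delta/2$ is $2/\vartheta$. Hence \eqref{moments} gives
\[
\mathcal E(\bar u)=\wt\E\Big[\Phi(T)^{-1}\int_0^T|\bar u|^2ds\Big]
\le e^{\kappa^2T/\vartheta}\|\bar u\|_{p_\delta}^2,
\]
which proves \eqref{general}.

(ii) Clearly $\U^2\cap\wt\U^2\subseteq\mathscr D(x)$. Conversely, let
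$u\in\mathscr D(x)$. By \eqref{inclusions}, $u\in\wt\U^{p_\delta'}$. So
$\mathfrak l(u)$ is finite, and \eqref{quadratic} shows that
$\mathfrak a(u,u)<\infty$. Take a bounded control $w$, and put
$v=\M^{-1}w\in\wt\U^{p_\delta}$. The identity $\mathfrak a(v,\cdot)=(w,\cdot)$
holds on $\wt\U^2$. By \eqref{forms} and density, it also holds on
$\wt\U^{p_\delta'}$. Under (H2), the integrands defining $\mathfrak a$ are
nonnegative forms, so the Cauchy--Schwarz inequality gives
\[
(w,u)^2=\mathfrak a(v,u)^2\le\mathfrak a(v,v)\,\mathfrak a(u,u)
\le\delta^{-1}\|w\|_2^2\,\mathfrak a(u,u).
\]
Take $w=u\mathbf 1_{\{|u|\le j\}}$ and let $j\to\infty$. This shows that
$u\in\wt\U^2$. Finally, $\bar u$ is the unique minimizer over $\wt\U^2$, and it
belongs to $\mathscr D(x)$ by (i).

(iii) Combine (ii) with Lemma \ref{SLY}, in which $\Theta$ is bounded.
\end{proof}

\section{Deterministic Coefficients and the Exponent $1/6$}

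We first construct problems with large optimal energy. We then show that their
exponent cannot be exceeded.

\subsection{Lower bounds}

Both examples below are homogeneous, have $A=C=E=0$ and $F=\kappa$, and satisfy
the standing hypotheses of \cite{LY}.

\begin{theorem}\label{scalar}
Let $0<\kappa\le1$ and $0<\delta\le\kappa^2/24$. There is a homogeneous problem
with $n=m=1$, $F=\kappa$ and constant coefficients bounded by $1$, such that
$G>0$, $f\ge\delta(X^2+u^2)$, and the optimal control for $x=1$ satisfies
\[
\mathcal E(\bar u)\ge T\exp\Big(\frac T4\kappa^{4/3}\delta^{-1/6}\Big).
\]
\end{theorem}

\begin{proof}
Let $k=(\kappa^2/(24\delta))^{1/6}\ge1$ and $\eta=\kappa/k\le1$. Take
\[
B=\frac{1-\eta}2,\quad D=\frac1k,\quad G=\frac\eta{4k^2},\qquad
f=(X+k^{-2}u)^2-G\big[(1+\eta)Xu+k^{-2}u^2\big].
\]
Thus $Q=1$, $S=k^{-2}-G(1+\eta)/2$ and $R=k^{-4}-Gk^{-2}$, all of which lie in
$(0,1]$. With $w=k^{-2}u$ and $y=X+w$,
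\[
f=y^2-\frac{\eta(1+\eta)}4\,yw+\frac{\eta^2}4w^2\ge\frac12y^2+\frac{\eta^2}8w^2 .
\]
Since $X^2+u^2\le2y^2+3k^4w^2$ and $\delta=\eta^2/(24k^4)$, we get
$f\ge\delta(X^2+u^2)$. In particular, (H2) and (H3) hold.

Here $\wt B=(1+\eta)/2$. For $u\in\wt\U^2$, It\^o's formula applied to $GX^2$
gives
\[
J(x;u)=Gx^2+\wt\E\int_0^T(X+k^{-2}u)^2ds .
\]
Hence $\bar u=-k^2X$. Under $\Pp$, the optimal state solves
\[
dX=-\tfrac12(k^2-\kappa k)X\,ds-kX\,dW,
\]
so $\E X(s)^2=e^{\kappa ks}$. By Jensen's inequality,
$\mathcal E(\bar u)=k^4\int_0^Te^{\kappa ks}ds\ge Te^{\kappa kT/2}$. It remains
to note that $24^{1/6}<2$.
\end{proof}

This example uses the cross term $S$. The next one shows that the same growth
occurs without it.

\begin{theorem}\label{planar}
Let $0<\kappa\le1$, and let $\delta>0$ be such that
$\theta:=6(\delta/\kappa^2)^{1/3}\le\min\{1,T/3\}$. There is a homogeneous problem
with $n=2$, $m=1$, $F=\kappa$ and deterministic coefficients bounded by $1$, such
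that $S=0$, $R=\delta$, $Q\ge0$, $G\ge0$, and the optimal control for
$x=(1,0)^\top$ satisfies
\[
\mathcal E(\bar u)\ge\exp\Big(\frac T{30}\kappa^{4/3}\delta^{-1/6}\Big).
\]
\end{theorem}

\begin{proof}
Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\R^2$, and put
\[
\eta=\frac{\kappa\sqrt\theta}4\le\frac14,\qquad
p_-=\frac{4\delta}{\eta\theta},\qquad
p_+=\frac{e\,p_-}\eta=\frac{64e}{216}\,\theta\le\theta,\qquad
N=\Big\lfloor\frac T{3\theta}\Big\rfloor .
\]
We prescribe $\wt B,D,Q$, together with a solution
$P=\operatorname{diag}(p_1,p_2)$ of \eqref{Riccati}. That equation now reads
\[
\dot P+Q=\mathbf R^{-1}P\wt B\wt B^\top P,\qquad \mathbf R=\delta+D^\top PD .
\]
We then set $B=\wt B-\kappa D$ and $G=P(T)$, so that
$\bar u=-\mathbf R^{-1}\wt B^\top PX$.

Divide $[0,3N\theta]$ into $N$ cycles, each made of three phases of length
$\theta$. Let $(i,j)=(1,2)$ in odd cycles and $(i,j)=(2,1)$ in even cycles. Every
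cycle begins with $(p_i,p_j)=(p_-,p_+)$. In each phase, $\tau\in[0,\theta]$ is
the time since the start of that phase.

{\it Phase I.} Take $\wt B=D=0$ and
$Q=\theta^{-1}(p_+-p_-)\mathbf e_j\mathbf e_j^\top$. Then $p_j$ decreases to
$p_-$, while $p_i$ and $X$ stay constant.

{\it Phase II.} Take
\[
Q=0,\qquad \wt B=\tfrac12e^{-\tau/(2\theta)}\mathbf e_i,\qquad
D=\sqrt{(1-\eta)\theta}\;\wt B .
\]
Then $p_i=p_-e^{\tau/\theta}$ and $p_j=p_-$ solve the Riccati equation, with
$\mathbf R=\theta p_-/4$. With $\omega=\sqrt{(1-\eta)/\theta}$, the optimal state
satisfies
\[
dX_i=-\theta^{-1}X_i\,ds-\omega X_i\,d\wt W
=(\kappa\omega-\theta^{-1})X_i\,ds-\omega X_i\,dW .
\]
So this phase multiplies $\E X_i^2$ by
$\exp(-1-\eta+8\eta\sqrt{1-\eta})\ge e^{-1+5\eta}$.

{\it Phase III.} Take
\[
Q=0,\qquad \wt B=\tfrac12\sqrt{(1-\eta)/e}\;\mathbf e_i,\qquad
D=\tfrac12\sqrt{(1-\eta)\theta}\;\mathbf e_j .
\]
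Again $p_j=p_-$ and $\mathbf R=\theta p_-/4$, while
$p_i=e\,p_-/(1-(1-\eta)\tau/\theta)$ increases to $p_+$. Along the optimal state,
$d(p_iX_i)=0$. So if $\zeta$ is the value of $X_i$ at $\tau=0$, then
$\bar u=-2\theta^{-1}\sqrt{e(1-\eta)}\,\zeta$ throughout the phase. Also
$dX_j=|D|\bar u\,(dW-\kappa\,ds)$. Bounding the second moment from below by the
expected conditional variance, we find at the end of the phase that
\begin{equation}\label{transfer}
\E X_j^2\ge|D|^2\theta\,\E\bar u^2=e(1-\eta)^2\,\E\zeta^2\ge e^{1-3\eta}\,\E\zeta^2 .
\end{equation}

The cycle ends with $(p_j,p_i)=(p_-,p_+)$, as the next cycle requires. On
$(3N\theta,T]$, take $\wt B=D=Q=0$. Throughout, $|\wt B|,|D|\le1/2$, and
$|B|,|Q|,|G|\le1$.

By induction, $\E X_i^2\ge e^{2\eta(l-1)}$ at the start of cycle $l$. Hence in
the last cycle, the term $|D|^2\theta\,\E\bar u^2$ of \eqref{transfer} is at
least $e^{2\eta N}$. That term is at most $\mathcal E(\bar u)$. Finally,
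$N\ge T/(6\theta)$, so
\[
2\eta N\ge\frac{\kappa T}{12\sqrt\theta}\ge\frac T{30}\kappa^{4/3}\delta^{-1/6}.
\qedhere
\]
\end{proof}

\subsection{The matching upper bound}

In both examples the growth comes from a large diffusion coefficient of the
optimal state. To limit that coefficient in general, we follow the
log-determinants of two regularized covariance matrices, one for the state and
one for an adjoint process. Log-determinants play a similar role in the analysis
of least squares estimates; see Lai--Wei \cite{LW}.

\begin{lemma}\label{logdet}
Let $d\Xi=(\mathsf A\Xi+\beta)ds+\zeta\,dW$ in $\R^n$, where $\Xi(0)$ is
deterministic, $\mathsf A$ is bounded and deterministic, and
$\E\int_0^T(|\beta|^2+|\zeta|^2)ds<\infty$. Let
$\lambda:[0,T]\to(0,\infty)$ be absolutely continuous, and put
$V=\E[\Xi\Xi^\top]+\lambda I$. Then
\[
\int_0^T\E\la V^{-1}\zeta,\zeta\ra ds\le\log\frac{\det V(T)}{\det V(0)}
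+\int_0^T\Big[2n|\mathsf A|+n\frac{|\dot\lambda|}\lambda
+2\Big(\frac{n\,\E|\beta|^2}\lambda\Big)^{1/2}\Big]ds .
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\E[\Xi\Xi^\top]$. By It\^o's formula,
\[
\frac d{ds}\log\det V=\E\la V^{-1}\zeta,\zeta\ra+2\tr(\mathsf A\Gamma V^{-1})
+2\E\la V^{-1}\Xi,\beta\ra+\dot\lambda\tr V^{-1}.
\]
We have $0\le\Gamma V^{-1}\le I$ and
$\E|V^{-1}\Xi|^2=\tr(V^{-2}\Gamma)\le\tr V^{-1}\le n/\lambda$. Insert these
bounds and integrate.
\end{proof}

\begin{lemma}\label{matrix}
Let $\Delta,\Gamma$ be positive semidefinite matrices, and let $\mu,\psi>0$ with
$\tr(\Delta\Gamma)\le\psi$. Then
\[
\psi^{-1}\Delta\le(\Gamma+\mu^{-1}\psi I)^{-1}
+\Delta(\Delta\Gamma\Delta+\mu\psi I)^{-1}\Delta .
\]
\end{lemma}

\begin{proof}
Replacing $\Gamma$ by $\Gamma/\psi$, we may take $\psi=1$. Then
$\Delta^{1/2}\Gamma\Delta^{1/2}\le I$. For
$\Sigma=\mu\Delta(\Delta+\mu I)^{-1}$, this gives
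\[
\Sigma^{1/2}(\Gamma+\mu^{-1}I)\Sigma^{1/2}
\le\mu(\Delta+\mu I)^{-1}+\Delta(\Delta+\mu I)^{-1}=I .
\]
Hence $\Sigma\le(\Gamma+\mu^{-1}I)^{-1}$. Also $\Delta\Gamma\Delta\le\Delta$, so
\[
\Delta-\Sigma=\Delta(\Delta+\mu I)^{-1}\Delta
\le\Delta(\Delta\Gamma\Delta+\mu I)^{-1}\Delta .
\]
Add the two inequalities.
\end{proof}

\begin{theorem}\label{upper}
Let {\rm(H1)--(H3)} hold for a homogeneous problem with deterministic
coefficients. Then
\[
\mathcal E(\bar u)\le K\delta^{-1}\exp(K\kappa^{4/3}\delta^{-1/6})\,|x|^2 .
\]
\end{theorem}

\begin{proof}
We may assume that $|x|=1$.

\medskip
{\it Step 1. Two Riccati equations.} Let $P_0$ be the solution in Lemma
\ref{SLY}. Let $P_1$ be the solution obtained when $R$ is replaced by
$R-\frac\delta2I$; that problem satisfies (H3) with constant $\delta/2$. Write
$\mathbf R_i,\Theta_i$ for the associated matrices, $i=0,1$.

Extending a control on $[t,T]$ by zero, we see that
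$\delta\|u\|_2^2\le J^0(t,0;u)$. By (H2), $J^0(t,y;u)$ is a nonnegative quadratic
form in $(y,u)$. Therefore
\[
\delta\|u\|_2^2\le2J^0(t,y;u)+2J^0(t,y;0),\qquad J^0(t,y;0)\le K|y|^2 .
\]
It follows that $-KI\le P_1\le P_0\le KI$. Integrating the trace of
\eqref{Riccati} for $P_1$, we obtain
\begin{equation}\label{Delta}
0\le\Delta:=P_0-P_1\le KI,\qquad
\int_0^T\tr(\Theta_1^\top\mathbf R_1\Theta_1)\,ds\le K .
\end{equation}

Let $X$ be the optimal state, so that $\bar u=\Theta_0X$. Define
\begin{gather*}
\gamma=CX+D\bar u,\qquad Y=\Delta X,\qquad Z=\Delta\gamma,\qquad
v=\bar u-\Theta_1X,\\
\ell=\tfrac\delta2|\bar u|^2+\la\mathbf R_1v,v\ra,\qquad
\alpha=\Theta_1^\top\mathbf R_1v .
\end{gather*}
Subtract the identities \eqref{squares}--\eqref{adjoint} for $P_1$ from those for
$P_0$, and substitute $d\wt W=dW-F\,ds$. This gives
\begin{align}
d\la\Delta X,X\ra&=-\big[\ell+2F\la Y,\gamma\ra\big]ds+2\la Y,\gamma\ra dW,\label{dM}\\
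dY&=\big[-\wt A^\top Y-(C+FI)^\top Z+\alpha\big]ds+Z\,dW.\label{dY}
\end{align}
The gains are bounded, so $X$ has moments of all orders under $\Pp$. The
stochastic integrals that arise below therefore have mean zero.

\medskip
{\it Step 2. Reduction to one quantity.} Put
\[
\psi(s)=1+\E\la\Delta X,X\ra,\qquad
\mathcal I=\int_0^T\frac{\E\la\Delta\gamma,\gamma\ra}\psi\,ds<\infty,\qquad
H=1+\kappa\sqrt{\mathcal I}.
\]
By \eqref{dM} and the Cauchy--Schwarz inequality,
$|\dot\psi+\E\ell|\le2\kappa(\psi\,\E\la\Delta\gamma,\gamma\ra)^{1/2}$. Thus
\[
\int_0^T\frac{|\dot\psi+\E\ell|}\psi\,ds\le2\kappa\sqrt{T\mathcal I}.
\]
Since $\psi\ge1$, $\psi(0)\le K$ and $\ell\ge0$, we deduce that
\begin{equation}\label{psi}
\sup_{s\le T}\log\psi(s)+\int_0^T\frac{\E\ell+|\dot\psi|}\psi\,ds\le KH .
\end{equation}
Together with the state equation, this implies
\begin{equation}\label{energy}
\mathcal E(\bar u)\le\frac2\delta\int_0^T\E\ell\,ds\le\delta^{-1}e^{KH},\qquad
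\E|X(T)|^2\le\delta^{-1}e^{KH}.
\end{equation}
It remains to bound $H$.

\medskip
{\it Step 3. The drift of $Y$.} We have
$|\alpha|^2\le\tr(\Theta_1^\top\mathbf R_1\Theta_1)\,\ell$. By \eqref{Delta},
\eqref{psi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{alpha}
\int_0^T\Big(\frac{\E|\alpha|^2}\psi\Big)^{1/2}ds\le K\sqrt H .
\end{equation}
Let $y=\E|Y|^2$. Since $\Delta^2\le K\Delta$, we have $y\le K\psi$. So
\eqref{dY} gives
\[
\tfrac12\E|Z|^2\le\dot y+K\psi+K(\psi\,\E|\alpha|^2)^{1/2}.
\]
Integration by parts and \eqref{psi} give
\[
\int_0^T\frac{\dot y}\psi\,ds
=\Big[\frac y\psi\Big]_0^T+\int_0^T\frac y\psi\,\frac{\dot\psi}\psi\,ds\le KH .
\]
Consequently,
\begin{equation}\label{Z}
\int_0^T\frac{\E|Z|^2}\psi\,ds\le KH .
\end{equation}

\medskip
{\it Step 4. The two determinants.} Let $\mu=\sqrt\delta$ and
$\Gamma=\E[XX^\top]$, and put
\[
V_X=\Gamma+\mu^{-1}\psi I,\qquad
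V_Y=\E[YY^\top]+\mu\psi I=\Delta\Gamma\Delta+\mu\psi I .
\]
At time $0$, both matrices are at least $\sqrt\delta\,I$. At time $T$, both are
at most $\delta^{-1}e^{KH}I$, by \eqref{psi} and \eqref{energy}. So for each of
them, the logarithmic term in Lemma \ref{logdet} is at most
$K(H+\log\delta^{-1})\le K(H+\delta^{-1/4})$.

Apply Lemma \ref{logdet} to $X$, with $\mathsf A=A$, $\beta=B\bar u$ and
$\lambda=\psi/\mu$. Here $\E|\beta|^2/\lambda\le K\delta^{-1/2}\E\ell/\psi$, so
\eqref{psi} gives
\[
\int_0^T\E\la V_X^{-1}\gamma,\gamma\ra ds\le K\big(H+\delta^{-1/4}\sqrt H\big).
\]
Next apply it to $Y$, with $\mathsf A=-\wt A^\top$,
$\beta=\alpha-(C+FI)^\top Z$ and $\lambda=\mu\psi$. By \eqref{psi},
\eqref{alpha} and \eqref{Z},
\[
\int_0^T\E\la V_Y^{-1}\Delta\gamma,\Delta\gamma\ra ds
\le K\big(H+\delta^{-1/4}\sqrt H\big).
\]
Since $\tr(\Delta\Gamma)=\psi-1$, Lemma \ref{matrix} shows that $\mathcal I$ is
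at most the sum of these two integrals. Therefore
\[
H^2\le2+2\kappa^2\mathcal I\le KH+K\kappa^2\delta^{-1/4}\sqrt H .
\]
One of the last two terms is at least $H^2/2$. So either $H\le2K$ or
$H^{3/2}\le2K\kappa^2\delta^{-1/4}$. In both cases
$H\le K(1+\kappa^{4/3}\delta^{-1/6})$, and \eqref{energy} completes the proof.
\end{proof}

\begin{theorem}\label{main-det}
For all $n,m\ge1$ and $T>0$, the bounds \eqref{det} hold for every
$\delta\in(0,1]$ and $\kappa\in[0,1]$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound it suffices to take
$n=m=1$, because we can add idle state coordinates, and idle controls of weight
$1$.

Consider the problem with $E=F=0$, state equation $dX=\sqrt\delta\,u\,ds$,
initial state $x=1$, and cost $\E[X(T)^2+\delta\int_0^Tu^2ds]$. Its optimal
control is $\bar u=-\delta^{-1/2}(1+T)^{-1}$. Hence
\begin{equation}\label{trivial}
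\mathcal C_{\rm ran}(\delta,\kappa)\ge\mathcal C_{\rm det}(\delta,\kappa)
\ge\frac T{(1+T)^2\delta}.
\end{equation}
If $24\delta\le\kappa^2$, the exponential lower bound is Theorem \ref{scalar}.
Otherwise $\kappa^{4/3}\delta^{-1/6}\le2$, and it follows from \eqref{trivial}.
\end{proof}

\section{Random Coefficients and the Exponent $1/2$}

Random weights can be chosen to follow the optimal trajectory. In the next
construction, the state and its adjoint move alternately along two directions
inside a cone. The scheme is modelled on the extremal martingales of Burkholder
\cite{Bu} and the staircase laminates of Faraco \cite{Fa}.

\begin{theorem}\label{random}
Let $0<\kappa\le1$ and $0<\delta\le\min\{1/144,\,T\kappa^2/288\}$. Consider the
homogeneous scalar problem with
\[
A=C=E=Q=S=0,\qquad B=-\kappa,\qquad D=1,\qquad F=\kappa .
\]
There are a progressively measurable $R$ with values in $\{\delta,1\}$, and an
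$\mathcal F_T$-measurable $G$ with values in $(0,1]$, such that the optimal
control for $x=1$ satisfies
\[
1+(1+T)\,\mathcal E(\bar u)\ge\frac16\exp\Big(\frac T{288}\kappa^2\delta^{-1/2}\Big).
\]
\end{theorem}

\begin{proof}
{\it Step 1. A criterion for optimality.} Let $a=\sqrt\delta\le1/12$, and let
$\wt W(s)=W(s)-\kappa s$ for all $s\ge0$. The state equation is $dX=u\,d\wt W$.
We shall construct $R$ and a bounded control $\bar u$ such that the pair
\[
X=1+\int_0^\cdot\bar u\,d\wt W,\qquad Y=a-\int_0^\cdot R\bar u\,d\wt W
\]
stays in the convex cone $\mathcal K=\{(X,Y):0<Y\le X\}$. We then put
$G=Y(T)/X(T)\in(0,1]$, so that (H1)--(H3) hold. For $v\in\wt\U^2$, It\^o's
isometry gives
\[
\wt\E\Big[GX(T)\int_0^Tv\,d\wt W+\int_0^TR\bar uv\,ds\Big]=0 .
\]
Thus $\bar u$ minimizes the transformed problem. By Theorem \ref{solvable}, it is
the optimal control of Problem (LQR).

\medskip
{\it Step 2. The construction.} Put
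\[
\beta=1-3a,\qquad \lambda=1+\beta(1-a)\in[2-4a,\,2),\qquad h=\frac{6a}\kappa,
\qquad N=\Big\lfloor\frac T{8h^2}\Big\rfloor\ge1 .
\]
Divide $[0,\infty)$ into successive {\it moves}. A move ends when $\wt W$ has
changed by $\pm h$ since the move began. It is a {\it success} if the change is
$-h$. A {\it cycle} consists of two moves. In a cycle that starts at
$(X,Y)=z(1,a)$, take
\[
(R,\bar u)=\Big(1,\frac{za\beta}h\Big)\ \text{ in the first move},\qquad
(R,\bar u)=\Big(a^2,-\frac{z\beta}h\Big)\ \text{ in the second move}.
\]
The first cycle has $z=1$. After the first failed move, or after $N$ successful
cycles, set $(R,\bar u)=(1,0)$ for good. The values of $(X,Y)/z$ at the ends of
the moves are
\[
\begin{array}{l|ll}
&\text{success}&\text{failure}\\ \hline
\text{first move}&(1-a\beta,\ a+a\beta)&(1+a\beta,\ a-a\beta)\\
\text{second move}&(\lambda,\ a\lambda)&(1-a\beta-\beta,\ a+a\beta+a^2\beta).
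\end{array}
\]
So a successful cycle replaces $z$ by $\lambda z$, and the next cycle can begin.

The lower right point is in $\mathcal K$ because $\beta(1+a)^2\le1-a$. The lower
left and upper right points are clearly in $\mathcal K$. The upper left point is
the midpoint of the two points in the second row. During each move, $(X,Y)$ stays
on the segment between its two possible end points. Hence it never leaves
$\mathcal K$. We restrict $R$ and $\bar u$ to $[0,T]$.

\medskip
{\it Step 3. The energy.} Under $\Pp$, the process $\wt W$ has drift $-\kappa$,
and the moves are independent and identically distributed. By optional stopping,
each move succeeds with probability
\[
\pi_*=\tfrac12(1+\tanh\kappa h)\ge\tfrac12(1+5a),
\]
and has mean duration $\kappa^{-1}h\tanh\kappa h\le h^2$. Its mean duration given
success is therefore at most $2h^2$.

Given that the first $2N$ moves succeed, their total duration has mean at most
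$4Nh^2\le T/2$. By Markov's inequality, they end by time $T$ with conditional
probability at least $1/2$. On that event $X(T)=\lambda^N$. Since
$\pi_*\lambda\ge(1+5a)(1-2a)\ge1+2a\ge e^a$ and $N\ge T/(16h^2)$, we obtain
\[
\E X(T)^2\ge\tfrac12(\pi_*\lambda)^{2N}\ge\tfrac12e^{2aN}
\ge\tfrac12\exp\Big(\frac{T\kappa^2}{288\,a}\Big).
\]
On the other hand,
$X(T)=1+\int_0^T\bar u\,dW-\kappa\int_0^T\bar u\,ds$, so
$\E X(T)^2\le3+3(1+T)\mathcal E(\bar u)$.
\end{proof}

\begin{theorem}\label{main-ran}
For all $n,m\ge1$ and $T>0$, the bounds \eqref{ran} hold for every
$\delta\in(0,1]$ and $\kappa\in[0,1]$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{general}. In the parameter range of Theorem
\ref{random}, the lower bound follows from that theorem and \eqref{trivial},
which also absorbs the additive constant. Outside that range,
$\kappa^2\delta^{-1/2}\le\max\{12,288/T\}$, and \eqref{trivial} suffices.
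\end{proof}

\begin{remark}
The order $\sqrt\delta$ of the gain of integrability in \eqref{p} is also
optimal. Let $\delta\le1/144$ and $\kappa=0$. Repeat the construction with no
limit on the number of cycles, using the width $h_j=(2^{-j}T/4)^{1/2}$ in cycle
$j\ge1$. Each move succeeds with probability $1/2$, so a failure occurs almost
surely. Moreover,
$\mathcal E(\bar u)\le2\sum_{j\ge0}(\lambda^2/4)^j<\infty$, so Step 1 still shows
that $\bar u$ is optimal.

By symmetry, a move in cycle $j$ has mean duration $h_j^2$ given success. As in
Step 3, we get $\E\sup_{s\le T}|X(s)|^p\ge\frac12(\lambda^p/4)^N$ for every $N$.
For $p=2+12a\le3$,
\[
\lambda^p/4\ge2^{12a}(1-2a)^3>1 .
\]
Hence $\bar u\notin\U^{2+12\sqrt\delta}$.
\end{remark}

\section{Conclusions}

For bounded coefficients and nonnegative weights, weighted uniform convexity
makes Problem (LQR) open-loop solvable, and also closed-loop solvable when the
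data are deterministic. The classical estimate of the optimal control does not
carry over. For homogeneous problems and fixed $\kappa\in(0,1]$, as $\delta\to0$,
\[
\log\mathcal C_{\rm det}(\delta,\kappa)\asymp\delta^{-1/6},\qquad
\log\mathcal C_{\rm ran}(\delta,\kappa)\asymp\delta^{-1/2}.
\]
If $\kappa$ is allowed to depend on $\delta$, then \eqref{det} shows that
$\mathcal C_{\rm det}$ is bounded by a power of $1/\delta$ exactly when
$\kappa=O(\delta^{1/8}|\log\delta|^{3/4})$. By \eqref{ran}, the corresponding
condition for $\mathcal C_{\rm ran}$ is
$\kappa=O(\delta^{1/4}|\log\delta|^{1/2})$.

We have not identified the best constants in the exponentials, or their
dependence on the dimension. The upper bound with exponent $1/6$ is proved for
homogeneous problems with nonnegative weights. For other problems we have only
\eqref{general}. Systems with jumps are not covered.

\end{document}
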